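# A Short Probabilistic Proof for the Hybrid Factored Frontier Algorithm for Dynamic Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact inference in a Dynamic Bayesian Network (DBN) involves exponentially many global states. The Hybrid Factored Frontier algorithm (HFF) of Palaniappan, Akshay, Liu, Genest and Thiagarajan [1] stores weights for at most $\sigma$ of these states, called spikes, and represents the remaining mass by a product distribution. Their main theorem says that HFF interpolates between the Factored Frontier algorithm (FF) and exact inference, that it maintains probability distributions with the correct one-step marginals, and that its overhead is quadratic in $\sigma$.

We give a short, self-contained proof. Run the DBN for one step from the current belief state, and consider the event that this step goes from a spike to a spike. The quantities that HFF computes are then probabilities or conditional probabilities, so their normalization and nonnegativity need no calculation. As in the original proof, the exactness statement takes every global state to be a spike at every time, including time $0$. The pseudocode of [1] does not ensure this, and we show that exactness can fail without it. The other statements do not need this assumption.

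## 1. Introduction

A DBN describes a stochastic system, such as a discretized biochemical pathway, by one small table for each variable and time point. With $n$ variables taking $K$ values each, the joint distribution at a time point has $K^n$ entries. Inference algorithms therefore propagate a compact approximation, called a *belief state*.

FF [3] uses a product of marginals for this purpose. HFF [1, 2] adds a list of weighted global states, the *spikes*. It subtracts their contribution from the marginals, rescales what is left, and forms the product of the results. Because of this subtraction, it is not evident that HFF maintains a probability distribution. Theorem 2 of [1] shows that it does. The theorem also identifies the marginals, treats the two extreme values of $\sigma$, and bounds the running time.

Most of the proof in [1] is devoted to the distributions and their marginals. It first expands and factors sums over all global states, reusing a calculation made for FF in a separate proposition. It then carries out three normalization calculations, for the marginals, the rescaled marginals and the belief state. A further inequality shows that the subtraction leaves no negative entries.

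Our proof rests on one observation: **the subtraction and rescaling in HFF compute a conditional probability.** Let $\mathbf U\to\mathbf Y$ be one transition of the DBN started from the current belief state, and let $E$ be the event that both $\mathbf U$ and $\mathbf Y$ are spikes. The new marginals, spike weights, total spike weight and rescaled marginals are, respectively,

$$
\Pr(Y_i=v),\qquad \Pr(\mathbf Y=\mathbf x,\ E),\qquad \Pr(E),\qquad \Pr(Y_i=v\mid E^c).
$$

This removes the three normalization calculations and the inequality. The expansion over global states is replaced by conditioning on the parents of one variable, so no preliminary proposition is needed. Exact inference is the case in which $E$ is certain. The time bound remains an operation count, as in [1].

The exactness statement needs one qualification. The proof in [1] assumes that for $\sigma=K^n$ all global states are spikes at all times. The pseudocode, however, starts with no spikes and selects later ones by a positive threshold. For that literal reading, exactness is false (Section 4). We make the assumption explicit and use it only for exactness.

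### 1.1. Related work

FF is due to Murphy and Weiss [3], following the factored belief states of Boyen and Koller [4]. HFF first appeared in [2], and the closest earlier proof is the one in [1]. We know of no later simplification. The algorithm and the theorem belong to the authors of those papers. Our statement numbers and comments on the pseudocode refer to the authors' manuscript of [1], which we have not compared with the typeset version.

The ingredients of our argument are familiar elsewhere. Splitting a distribution along an event is standard in coupling arguments [5]. Truncation methods for the chemical master equation interpret retained mass as the probability of staying in a tracked set [6, 7]. Completing a sub-probability measure by a normalized product of its missing marginals is also the last step of the rounding procedure for optimal transport of Altschuler, Weed and Rigollet [8, Algorithm 2], which was extended to many marginals in [9]. We use no result from these works. Our contribution is to identify the event that accounts for the HFF update and to derive the theorem from it.

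### 1.2. Plan of the paper

Section 2 fixes notation. Section 3 recalls FF and HFF, proves the theorem, and records a consequence for the one-step error. Section 4 gives two examples concerning exactness, and Section 5 closes with a discussion.

## 2. DBN models

There are $n$ variables $X_1,\dots,X_n$ with values in a set $V$ of size $K$, and time points $0,\dots,T$ with $T\ge1$. We assume $K\ge2$, since otherwise there is only one state. The parents of $X_i$ lie in the preceding time slice and are indexed by a set $\hat i\subseteq\{1,\dots,n\}$ of size at most $D$. For a global state $\mathbf u\in V^n$, we write $\mathbf u_{\hat i}\in V^{\hat i}$ for its restriction to these parents.

The DBN specifies initial distributions $C_i^0$ on $V$. For $t\ge1$, it specifies a conditional probability table $C_i^t$, whose row $C_i^t(\cdot\mid\mathbf w)$ is a distribution on $V$ for each $\mathbf w\in V^{\hat i}$. A transition from the state $\mathbf u$ at time $t$ chooses the new coordinates independently, the $i$th according to $C_i^{t+1}(\cdot\mid\mathbf u_{\hat i})$. The exact distributions are thus

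$$
P^0(\mathbf x)=\prod_i C_i^0(x_i),\qquad P^{t+1}=\mathcal T_{t+1}(P^t),
$$

where

$$
\mathcal T_{t+1}(B)(\mathbf x)=\sum_{\mathbf u\in V^n}B(\mathbf u)\prod_i C_i^{t+1}(x_i\mid\mathbf u_{\hat i}).
$$

## 3. The Hybrid Factored Frontier algorithm

A *belief state* is a probability distribution on $V^n$. A *marginal function* is a map $M$ such that $M(i,\cdot)$ is a probability distribution on $V$ for each $i$. A belief state $B$ has the marginal function $M_B(i,v)=\sum_{\mathbf u:\,u_i=v}B(\mathbf u)$.

FF starts from $M^0(i,v)=C_i^0(v)$ and iterates

$$
M^{t+1}(i,v)=\sum_{\mathbf w\in V^{\hat i}}C_i^{t+1}(v\mid\mathbf w)\prod_{j\in\hat i}M^t(j,w_j).\tag{1}
$$

### 3.1. The algorithm and its properties

At time $t$, HFF holds a table $M^t$, a set $S^t\subseteq V^n$ of spikes, and weights $B_H^t$ that vanish outside $S^t$. From these it defines

$$
\alpha^t=\sum_{\mathbf u\in S^t}B_H^t(\mathbf u),\qquad
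M_H^t(i,v)=\frac{M^t(i,v)-\sum_{\mathbf u\in S^t:\,u_i=v}B_H^t(\mathbf u)}{1-\alpha^t},\tag{2}
$$

and it represents the function

$$
B^t(\mathbf u)=B_H^t(\mathbf u)+(1-\alpha^t)\prod_iM_H^t(i,u_i).\tag{3}
$$

If $\alpha^t=1$, then $M_H^t$ has coefficient zero wherever it is used, and we set $M_H^t=M^t$.

**The HFF algorithm**

Fix an integer $\sigma$ with $0\le\sigma\le K^n$. Start with $M^0(i,v)=C_i^0(v)$, $S^0=\emptyset$ and $B_H^0=0$. For $t=0,\dots,T-1$, do the following.

**Step 1.** For every $i$ and $v$, set

$$
M^{t+1}(i,v)=\sum_{\mathbf u\in S^t}C_i^{t+1}(v\mid\mathbf u_{\hat i})B_H^t(\mathbf u)
+(1-\alpha^t)\sum_{\mathbf w\in V^{\hat i}}C_i^{t+1}(v\mid\mathbf w)\prod_{j\in\hat i}M_H^t(j,w_j).
$$

**Step 2.** For a threshold $\eta$, let $S(\eta)=\prod_i\{v:M^{t+1}(i,v)>\eta\}$. Bisect the interval $[0,1]$ twenty times, which gives precision $10^{-6}$. Each time, the midpoint $\eta$ becomes the upper endpoint if $|S(\eta)|\le\sigma$, and the lower endpoint otherwise. Let $S^{t+1}$ be the set $S(\eta)$ at the final upper endpoint.

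**Step 3.** For every $\mathbf x\in S^{t+1}$, set

$$
B_H^{t+1}(\mathbf x)=\sum_{\mathbf u\in S^t}B^t(\mathbf u)\prod_iC_i^{t+1}(x_i\mid\mathbf u_{\hat i}).
$$

**End of Algorithm**

For the largest value of $\sigma$, we state the assumption made in the proof of [1] as follows.

**Convention (F).** When $\sigma=K^n$, all states are spikes at all times. That is, $S^t=V^n$ for every $t\ge0$, with initial weights $B_H^0=P^0$.

Write $\widehat B^0=P^0$ and $\widehat B^{t+1}=\mathcal T_{t+1}(B^t)$. Thus $\widehat B^{t+1}$ is the result of one exact step from $B^t$.

**Theorem 1** ([1, Theorem 2]). *For every DBN as in Section 2:*

1. *For $\sigma=0$, HFF coincides with FF. For $\sigma=K^n$, under Convention (F), it is exact: $B^t=P^t$ and $M^t=M_{P^t}$ for all $t$.*
2. *For all $t$, we have $M^t=M_{\widehat B^t}$, the function $B^t$ is a belief state, and $M^t$ and $M_H^t$ are marginal functions.*
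3. *HFF runs in time $O(T\cdot n\cdot(\sigma^2+K^{D+1}))$, where arithmetic operations and table look-ups have unit cost.*

*Parts 2 and 3 hold with or without Convention (F).*

PROOF. *Part 2.* We prove this by induction on $t$, together with $B_H^t\ge0$ and $\alpha^t\le1$. At time $0$, either initialization gives $B_H^0\ge0$, $\alpha^0\in\{0,1\}$, $B^0=P^0$ and $M_H^0=M^0=M_{P^0}$.

Assume the assertions at time $t$. By (3), we can draw a state $\mathbf U$ with law $B^t$ as follows. Choose each spike $\mathbf u$ with probability $B_H^t(\mathbf u)$. With the remaining probability $1-\alpha^t$, choose the coordinates independently according to $M_H^t$. In particular, the parents of $X_i$ have the law

$$
Q_i(\mathbf w):=\Pr(\mathbf U_{\hat i}=\mathbf w)
=\sum_{\mathbf u\in S^t:\,\mathbf u_{\hat i}=\mathbf w}B_H^t(\mathbf u)+(1-\alpha^t)\prod_{j\in\hat i}M_H^t(j,w_j).\tag{4}
$$

Let $\mathbf Y$ be obtained from $\mathbf U$ by one transition of the DBN, so that $\mathbf Y$ has law $\widehat B^{t+1}$. Step 1 is then the law of total probability:

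$$
M^{t+1}(i,v)=\sum_{\mathbf w}Q_i(\mathbf w)\,C_i^{t+1}(v\mid\mathbf w)=\Pr(Y_i=v).\tag{5}
$$

Hence $M^{t+1}$ is the marginal function $M_{\widehat B^{t+1}}$.

The sets $S^t$ and $S^{t+1}$ do not depend on these random choices. Put

$$
E=\{\mathbf U\in S^t\text{ and }\mathbf Y\in S^{t+1}\}.
$$

Step 3 says that $B_H^{t+1}(\mathbf x)=\Pr(\mathbf Y=\mathbf x,\ E)$, both sides being zero outside $S^{t+1}$. So $B_H^{t+1}\ge0$ and $\alpha^{t+1}=\Pr(E)\le1$. If $\Pr(E)<1$, then (2) reads

$$
M_H^{t+1}(i,v)=\frac{\Pr(Y_i=v)-\Pr(Y_i=v,\ E)}{1-\Pr(E)}=\Pr(Y_i=v\mid E^c).\tag{6}
$$

If $\Pr(E)=1$, then $M_H^{t+1}=M^{t+1}$. Either way, $M_H^{t+1}$ is a marginal function. By (3), $B^{t+1}$ is therefore a mixture of point masses and a product distribution, so it is a belief state. This completes the induction.

*Part 1.* Step 2 always returns at most $\sigma$ spikes, because $S(1)=\emptyset$ and the upper endpoint moves only to thresholds with $|S(\eta)|\le\sigma$. If $\sigma=0$, it follows that $\alpha^t=0$ and $M_H^t=M^t$, so Step 1 is (1).

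If $\sigma=K^n$ and (F) holds, then $E$ is certain, so $B^{t+1}=B_H^{t+1}=\mathcal T_{t+1}(B^t)$. Since $B^0=P^0$, we get $B^t=\widehat B^t=P^t$ for all $t$. Part 2 then gives $M^t=M_{P^t}$.

*Part 3.* Initialization costs $O(n(K+\sigma))$. Each time step has the following costs.

- *Step 1.* For each $i$, list the products in (4) by adding one parent at a time. This takes at most $K+\dots+K^D\le2K^D$ multiplications. Locate and store the row $\mathbf u_{\hat i}$ of each spike, adding its weight to that entry of $Q_i$, in time $O(\sigma(D+1))$. Then evaluate the sums in (5) in time $O(K^{D+1})$.
- *Step 2.* Each of the twenty tests costs $O(nK)$, since $|S(\eta)|$ is a product of $n$ counts. Listing $S^{t+1}$ costs $O(n(K+\sigma))$.
- *Step 3.* Evaluating (3) at all spikes costs $O(n\sigma)$. There are then at most $\sigma^2$ terms, each needing $n$ look-ups in the stored rows. One pass through the new spikes gives (2) in time $O(n(K+\sigma))$.

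The total per time step is $O(n(K^{D+1}+\sigma D+\sigma^2))$. Since $\sigma D\le\sigma^2+D^2$ and $D^2\le2^{D+1}\le K^{D+1}$, the bound follows. □

### 3.2. Error analysis

The same event describes what HFF loses in one step: the dependence among the coordinates of $\mathbf Y$ when $E$ fails.

**Corollary 2.** *If $\alpha^{t+1}=1$, then $B^{t+1}=\widehat B^{t+1}$. Otherwise, with $\mathbf Y$ and $E$ as above,*

$$
\widehat B^{t+1}(\mathbf x)-B^{t+1}(\mathbf x)
=(1-\alpha^{t+1})\Big(\Pr(\mathbf Y=\mathbf x\mid E^c)-\prod_i\Pr(Y_i=x_i\mid E^c)\Big).
$$

*In both cases, the probabilities that $B^{t+1}$ and $\widehat B^{t+1}$ assign to any set of states differ by at most $1-\alpha^{t+1}$.*

PROOF. We have $\widehat B^{t+1}(\mathbf x)=B_H^{t+1}(\mathbf x)+\Pr(\mathbf Y=\mathbf x,\ E^c)$. Subtract (3) and, if $\Pr(E)<1$, use (6). The bracket is a difference of two distributions, so its sum over any set lies in $[-1,1]$. □

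For single states, this is the $1-\alpha$ bound sketched in [1, Claim 1]. That claim also asserts a bound in terms of the thresholds, which is separate from the main theorem and which we do not address.

## 4. Examples concerning exactness

Convention (F) overrides both the empty initial spike set and the threshold search. Neither change suffices alone. In both examples, $n=2$, $\sigma=K^2$, and each variable has both variables as parents.

### 4.1. The initial spikes

Let $V=\{0,1\}$ and let $P^0$ be uniform. At time $1$, both variables copy the previous value of $X_1$. At time $2$, both take the exclusive-or of the two previous values. The true probability that $X_1=1$ at time $2$ is $0$.

Suppose $S^0=\emptyset$. Then Step 3 gives $B_H^1=0$, whichever set $S^1$ is chosen. Hence $B^1$ is uniform on $V^2$, and (5) gives $M^2(1,1)=1/2$. So even the marginals are wrong.

### 4.2. The threshold

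Let $V=\{0,1,2\}$ and $p=10^{-7}$, and let both initial distributions be $(1-2p,\,p,\,p)$. At time $1$, both variables copy the previous value of $X_1$. Take $S^0=V^2$ and $B_H^0=P^0$, but choose $S^1$ by Step 2.

The search ends at $\eta=2^{-20}>p$, so $S^1=\{(0,0)\}$. Then $\alpha^1=1-2p$ and $M_H^1(i,\cdot)=(0,\tfrac12,\tfrac12)$ for both $i$. Thus $B^1$ gives probability $p/2$ to the state $(1,2)$, whose true probability is $0$.

## 5. Discussion

One step of HFF keeps the spike-to-spike transitions exactly and replaces the outcome of all other transitions by the product of its conditional marginals. Parts 1 and 2 of the theorem follow from this description.

The proof of Part 2 never uses the way Step 2 chooses $S^{t+1}$. Part 2 and Corollary 2 therefore hold for any deterministic rule for selecting the spikes at positive times. The time bound also carries over if the rule lists at most $\sigma$ states in time $O(n(\sigma^2+K^{D+1}))$ per step. By Corollary 2, a natural goal for such a rule is to make the probability of a spike-to-spike transition large.
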